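# Sparse Affine Sampling: A Short Proof of the Recovery Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Hong and Wu showed that a two-stage scheme recovers a sparse complex signal, with no phase ambiguity, from the squared magnitudes of sparse affine measurements. Recovery is exact without noise or with outliers, stable under bounded noise, and near-optimal when the sensing phases are random. We give a short, self-contained proof of all these guarantees for the same estimators. The exact results follow from one count of circles through a point. The least-squares (LS) results follow from one identity for the norm of a real-linear map. This identity improves the original error bound by a factor of at least $\sqrt2$. Because of that margin, the random construction only requires two sample averages to stay below a fixed constant, and its guarantee holds without the original loss factor.

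## I. INTRODUCTION

### A. Overview

Sparse affine phase retrieval asks for a $K$-sparse signal $\mathbf s\in\mathbb C^N$ given

$$y_m=\Big|\sum_{n=1}^N\phi_{m,n}s_n+b_m\Big|^2+v_m,\qquad m=1,\dots,M,\tag{1}$$

where $\boldsymbol\Phi=[\phi_{m,n}]\in\mathbb C^{M\times N}$ and $\mathbf b\in\mathbb C^M$ are known and $\mathbf v\in\mathbb R^M$ is noise. Yang, Hong and Wu [1] take $\boldsymbol\Phi$ to have sparse columns with small overlaps. They find the support by counting, and then compute each nonzero entry from the measurements that involve no other nonzero entry.

Their main result is the performance guarantee of this scheme. It is stated as a sequence of theorems on exact recovery, stability and random design, and we prove the whole sequence. Theorem numbers and comparisons refer to the arXiv version of [1].

### B. Paper Contribution

The proof is simpler in three places.

1) *Exact recovery.* One observation about circles, applied to zero and nonzero entries alike, justifies both the counting rule and the majority rule. This condenses Appendices A–D of [1], whose geometric idea we keep.

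2) *Stability.* In [1], the rank of the LS system, its error bound and its relation to line fitting have three separate proofs. These use the equality case of the Cauchy–Schwarz inequality, an estimate of an explicit inverse, and a Lagrange-multiplier and eigenvalue calculation. Here all three follow from identity (17) below, which is the expansion of a square.

3) *Random design.* The proof in [1] follows five real statistics through a nonlinear expression and loses a factor $1+\delta(t)$. We replace this by the condition $2|\mu_1|^2+|\mu_2|\le\frac12$ on two sample moments. No factor is lost, and roots of unity give a deterministic design by the same condition.

| Result of [1] | Obtained here from |
|---|---|
| Theorems 3.1, 4.1, 4.2 | Theorem 3.1 |
| Theorem 3.2 | Theorem 3.2 |
| Theorem 4.3 | Theorem 4.1 |
| Theorems 4.4, 4.5, 4.6 | Theorem 4.2 |
| Lemma 5.1, Theorem 5.2 | Section V, Theorem 5.1 |

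Beyond elementary mathematics, we use only Hoeffding's inequality.

### C. Connection to Previous Works

Gao, Sun, Wang and Xu [2] studied uniqueness for affine magnitude measurements, and Huang, Sun and Xu [3] studied recovery by $\ell_1$ minimization. The model, estimators and random construction used here are those of [1], and we know of no independent proof of its guarantees. The short calculations behind formula (7) and Theorem 4.1 are essentially those of [1].

The tools have earlier sources. Lotfi and Vidyasagar [4] used overlap counting and majority decoding for linear measurements with outliers. Locating a point from distances, some of them corrupted, is studied by Zhong et al. [5]. The entrywise bound behind (11) is the planar, exact-landmark case of a trilateration bound of Arias-Castro, Javanmard and Pelletier [6, Sec. 4]; we prove it directly. Orthogonal line fitting goes back to Pearson [7]. Describing planar scatter by a variance and a pseudo-variance is standard [8], as is the use of equally spaced reference phases in interferometry [9]. Our contribution is to use these tools to shorten and sharpen the analysis of [1].

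### D. Paper Organization and Notation List

Section II fixes the model. Sections III and IV treat exact and stable recovery, Section V treats the design of $\boldsymbol\Phi$ and $\mathbf b$, and Section VI concludes. The theorems are proved in the appendices.

Vectors and matrices are bold. The superscripts $*$ and $T$ denote entrywise conjugation and transposition. The centering matrix $\mathbf P$ subtracts from each entry of a vector the mean of its entries; it is a real orthogonal projection.

## II. PROBLEM STATEMENT AND BASIC ASSUMPTIONS

Let $\mathcal T$ be the support of $\mathbf s$, with $1\le|\mathcal T|\le K$, and let $\mathcal C_n$ be the support of column $n$ of $\boldsymbol\Phi$. We make the two assumptions of [1].

*Assumption 1:* Each $\mathcal C_n$ has $d$ elements, and $|\mathcal C_n\cap\mathcal C_{n'}|\le r$ whenever $n\ne n'$.

*Assumption 2:* For each $n$, no line in $\mathbb C$ contains the *reference points* $-b_m/\phi_{m,n}$ of three distinct indices $m\in\mathcal C_n$.

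For every $n$, whether or not it lies in $\mathcal T$, put

$$\tilde{\mathcal C}_n=\mathcal C_n\setminus\bigcup_{j\in\mathcal T\setminus\{n\}}\mathcal C_j,\qquad L_n=|\tilde{\mathcal C}_n|.\tag{2}$$

Under Assumption 1, each $j$ removes at most $r$ indices. Hence

$$L_n\ge d-Kr\quad(n\notin\mathcal T),\qquad L_n\ge d-Kr+r\quad(n\in\mathcal T).\tag{3}$$

On the remaining indices, (1) reads

$$y_m=|\phi_{m,n}s_n+b_m|^2+v_m,\qquad m\in\tilde{\mathcal C}_n.\tag{4}$$

With $n$ fixed, write $a_m=b_m/\phi_{m,n}$, $\tilde y_m=(y_m-|b_m|^2)/|\phi_{m,n}|^2$ and $\tilde v_m=v_m/|\phi_{m,n}|^2$. Then (4) becomes

$$\tilde y_m=|s_n|^2+2\operatorname{Re}(s_n^*a_m)+\tilde v_m,\qquad m\in\tilde{\mathcal C}_n.\tag{5}$$

The first stage of the scheme estimates the support by

$$\hat{\mathcal T}_\epsilon=\Big\{n:\ \big|y_m-|b_m|^2\big|>\epsilon\ \text{ for more than }\eta\text{ indices }m\in\mathcal C_n\Big\}.\tag{6}$$

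Once $\mathcal T$ is known, so are the sets $\tilde{\mathcal C}_n$. The second stage estimates $s_n$ from (4) for $n\in\mathcal T$ and sets the other entries to zero.

## III. EXACT RECONSTRUCTION WITHOUT NOISE OR WITH OUTLIERS

In this section $\mathbf v$ has at most $K_v$ nonzero entries, so the noise-free case is $K_v=0$. For fixed $n$ and $m\in\mathcal C_n$, let

$$\mathcal F_m=\{x\in\mathbb C:|\phi_{m,n}x+b_m|^2=y_m\}.$$

This is a circle centered at $-a_m$, possibly a single point or empty.

The *majority rule* of [1] splits $\tilde{\mathcal C}_n$ into disjoint pairs in any way, leaving at most one index unpaired. Its candidates are the points of $\mathcal F_m\cap\mathcal F_{m'}$ over these pairs. It returns the candidate lying on the most circles $\mathcal F_m$, $m\in\tilde{\mathcal C}_n$.

*Theorem 3.1:* Let Assumptions 1 and 2 hold, and let $(d+r-2)/2>Kr+K_v$.

1) $\hat{\mathcal T}_0=\mathcal T$ for every $\eta\in[Kr+K_v,\ d-Kr-K_v+r-2)$.
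2) For each $n\in\mathcal T$, the majority rule has at most $L_n$ candidates and returns $s_n$.

*Proof:* See Appendix A. ∎

Without noise, three measurements determine an entry.

*Theorem 3.2:* Let Assumption 2 hold and $\mathbf v=\mathbf 0$. For distinct $m_1,m_2,m_3\in\tilde{\mathcal C}_n$, the only common point of $\mathcal F_{m_1},\mathcal F_{m_2},\mathcal F_{m_3}$ is

$$s_n=\frac{\alpha(\tilde y_{m_1}-\tilde y_{m_3})-\beta(\tilde y_{m_1}-\tilde y_{m_2})}{2i\operatorname{Im}(\alpha\beta^*)},\tag{7}$$

where $\alpha=a_{m_1}-a_{m_2}$ and $\beta=a_{m_1}-a_{m_3}$.

*Proof:* See Appendix A. ∎

## IV. SIGNAL RECONSTRUCTION UNDER BOUNDED NOISE

From now on $\|\mathbf v\|_\infty<\epsilon$. Let $\phi_{\min}$ and $\delta_{\min}$ be the smallest moduli of the nonzero entries of $\boldsymbol\Phi$ and $\mathbf s$, respectively, and let $b_{\max}=\max_m|b_m|$.

### A. Support Identification

*Theorem 4.1:* Let Assumption 1 hold, let $(d+r)/2>Kr$, and suppose that $\phi_{\min}\delta_{\min}\ge b_{\max}+\sqrt{b_{\max}^2+2\epsilon}$. Then $\hat{\mathcal T}_\epsilon=\mathcal T$ for every $\eta\in[Kr,\ d-Kr+r)$.

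*Proof:* See Appendix B. ∎

### B. Signal Recovery and Performance Guarantee

Differences of the equations (5) do not contain $|s_n|^2$. The estimator of [1] fits all of these differences:

$$\hat s_n=\arg\min_{x\in\mathbb C}\sum_{\substack{m,m'\in\tilde{\mathcal C}_n\\ m<m'}}\Big(\tilde y_m-\tilde y_{m'}-2\operatorname{Re}\big(x^*(a_m-a_{m'})\big)\Big)^2.\tag{8}$$

A unique minimizer requires $L_n\ge3$, since there are two real unknowns. We state this condition explicitly; it is implicit in [1].

Let $\mathbf a,\tilde{\mathbf y},\tilde{\mathbf v}$ collect $a_m,\tilde y_m,\tilde v_m$ over $m\in\tilde{\mathcal C}_n$. Put $\mathbf a_0=\mathbf P\mathbf a$ and

$$p_n=\|\mathbf a_0\|_2^2,\qquad q_n=\mathbf a_0^T\mathbf a_0,\qquad w_n=\mathbf a_0^T\mathbf P\tilde{\mathbf y},\qquad \Delta_n=p_n-|q_n|.\tag{9}$$

*Theorem 4.2:* Let Assumption 2 hold, let the support be correctly identified, and let $L_n\ge3$ for all $n\in\mathcal T$.

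1) For $n\in\mathcal T$, the smallest sum of squared distances from the points $-a_m$, $m\in\tilde{\mathcal C}_n$, to a line equals $\Delta_n/2$. In particular, $\Delta_n>0$.
2) For $n\in\mathcal T$, the LS system in (8) has full rank, and
$$\hat s_n=\frac{p_nw_n-q_nw_n^*}{p_n^2-|q_n|^2}.\tag{10}$$
3) The error satisfies
$$\|\hat{\mathbf s}-\mathbf s\|_2<\frac{\sqrt K\,\epsilon}{\phi_{\min}^2}\,\max_{n\in\mathcal T}\sqrt{\frac{L_n}{2\Delta_n}}.\tag{11}$$

*Proof:* See Appendix C. ∎

The absolute normalized inner product used in [1] is $\kappa_n=|q_n|/p_n$. If $r^*$ denotes the residual in part 1), that part says $\kappa_n=1-2r^*/p_n$, which is [1, Theorem 4.6]. Part 2) is [1, Theorem 4.4]. The bound of [1, Theorem 4.5] is (11) with $\sqrt{L_n/(2\Delta_n)}$ replaced by

$$B_n=\frac{\sqrt{L_n}}{\sqrt{p_n}\,(1-\kappa_n)}=\frac{\sqrt{L_np_n}}{\Delta_n}.\tag{12}$$

Since $\Delta_n\le p_n$, we have $\sqrt{L_n/(2\Delta_n)}\le B_n/\sqrt2$. Thus (11) implies that theorem with a factor $\sqrt2$ to spare.

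## V. CONSTRUCTION OF $\boldsymbol\Phi$ AND $\mathbf b$

From $\Delta_n\le p_n\le\|\mathbf a\|_2^2\le L_nb_{\max}^2/\phi_{\min}^2$ we get $B_n\ge\phi_{\min}/b_{\max}$. Equality holds throughout if, over $\tilde{\mathcal C}_n$, we have $|a_m|=b_{\max}/\phi_{\min}$ and $\sum a_m=\sum a_m^2=0$. This is [1, Lemma 5.1]. It makes $\sqrt K\epsilon/(b_{\max}\phi_{\min})$ the benchmark against which [1] measures a design.

Now let all $b_m$ have modulus $b_c>0$, let all nonzero $\phi_{m,n}$ have modulus $\phi_c$, and put $\rho=b_c/\phi_c$. For fixed $n\in\mathcal T$, define

$$\mu_k=\frac1{L_n}\sum_{m\in\tilde{\mathcal C}_n}(a_m/\rho)^k,\qquad k=1,2.$$

Expanding (9) gives $p_n=L_n\rho^2(1-|\mu_1|^2)$ and $q_n=L_n\rho^2(\mu_2-\mu_1^2)$. Therefore

$$\Delta_n\ge L_n\rho^2\big(1-2|\mu_1|^2-|\mu_2|\big).\tag{13}$$

If every $n\in\mathcal T$ satisfies

$$2|\mu_1|^2+|\mu_2|\le\tfrac12,\tag{14}$$

then $2\Delta_n\ge L_n\rho^2$, and (11) gives the benchmark itself:

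$$\|\hat{\mathbf s}-\mathbf s\|_2<\frac{\sqrt K}{b_c\phi_c}\,\epsilon.\tag{15}$$

The random construction of [1] draws the phases of all $b_m$ and all nonzero $\phi_{m,n}$ independently and uniformly. It remains to check (14) for this construction.

*Theorem 5.1:* Fix the column supports and $\mathcal T$, with $L_{\min}=\min_{n\in\mathcal T}L_n\ge3$, and use the random construction. Outside an event of probability at most $8Ke^{-L_{\min}/50}$, the LS estimate on $\mathcal T$ satisfies (15) for all signals with support $\mathcal T$ and all $\|\mathbf v\|_\infty<\epsilon$. Moreover, there is an absolute constant $c>0$ such that this event has probability less than $e^{-cL_{\min}}$ whenever $L_{\min}\ge c^{-1}\log K$.

*Proof:* See Appendix D. ∎

Theorem 5.2 of [1] has a parameter $t\le t_0=(\sqrt{1+\rho^2}-1)/2$. Assuming $L_{\min}\ge Ct^{-2}\log K$, it asserts (15) with the extra factor

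$$1+\delta(t)=\frac1{1-4(t^2+t)/\rho^2}\ge1$$

and with probability exceeding $1-e^{-c_1L_{\min}t^2}$. Its constants depend on $\rho$ [1, Appendix J]. That statement follows from Theorem 5.1 with $C=t_0^2/c$ and $c_1=c/t_0^2$, because then $Ct^{-2}\ge c^{-1}$ and $c_1t^2\le c$.

Condition (14) can also be met without randomness, for all supports at once.

*Corollary 5.2:* Let Assumption 1 hold with $d\ge\max\{3,\,5(K-1)r\}$. Set every $b_m=b_c$, and let the nonzero entries of each column be $\phi_c$ times the $d$ distinct $d$th roots of unity. Then the LS estimate on the correct support satisfies (15) for every $K$-sparse signal.

*Proof:* A line meets a circle at most twice, so Assumption 2 holds. For $n\in\mathcal T$, (3) gives $L_n\ge4d/5>2$. For $k=1,2$, the sum of $(a_m/\rho)^k$ over all of $\mathcal C_n$ vanishes. Hence $|\mu_k|\le(d-L_n)/L_n\le1/4$, which implies (14). ∎

## VI. CONCLUSION

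The guarantees of sparse affine sampling rest on two facts about the plane. Circles through two given points have collinear centers, which gives exact recovery. The spread of the reference points in any direction is determined by $p_n$ and $q_n$, which gives stability and reduces the design problem to two sample moments.

## APPENDIX A
## PROOF OF THEOREMS 3.1 AND 3.2

Fix any $n$ and let $\mathcal G=\{m\in\tilde{\mathcal C}_n:v_m=0\}$. Then

$$s_n\text{ lies on every }\mathcal F_m,\ m\in\mathcal G,\text{ and any }x\ne s_n\text{ lies on at most two of them.}\tag{16}$$

The first claim is (4). For the second, a circle through $s_n$ and $x$ has its center on their perpendicular bisector, and Assumption 2 allows at most two such indices.

*Support.* The count in (6) with $\epsilon=0$ is the number of $m\in\mathcal C_n$ with $0\notin\mathcal F_m$. Apply (3) and (16). If $s_n=0$, the count is at most $d-|\mathcal G|\le Kr+K_v\le\eta$. If $s_n\ne0$, it is at least $|\mathcal G|-2\ge d-Kr+r-K_v-2>\eta$.

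*Majority rule.* For $n\in\mathcal T$, the hypothesis gives $|\mathcal G|\ge d-Kr+r-K_v>K_v+2$. By (16), $s_n$ gets at least $|\mathcal G|$ votes, while any other point gets at most $K_v+2$. At most $K_v$ members of $\mathcal G$ have a partner outside $\mathcal G$, and at most one is unpaired. So some pair lies in $\mathcal G$, and $s_n$ is a candidate. The centers are distinct by Assumption 2, so each pair supplies at most two candidates. This proves Theorem 3.1.

*Three measurements.* Uniqueness in Theorem 3.2 follows from (16). By (5),

$$\tilde y_{m_1}-\tilde y_{m_2}=s_n^*\alpha+s_n\alpha^*,\qquad \tilde y_{m_1}-\tilde y_{m_3}=s_n^*\beta+s_n\beta^*.$$

The numerator of (7) is therefore $s_n(\alpha\beta^*-\alpha^*\beta)=2i\operatorname{Im}(\alpha\beta^*)s_n$. Finally, $\operatorname{Im}(\alpha\beta^*)\ne0$ because the three centers are not collinear. □

## APPENDIX B
## PROOF OF THEOREM 4.1

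Let $m\in\tilde{\mathcal C}_n$. If $n\notin\mathcal T$, then (4) gives $|y_m-|b_m|^2|=|v_m|<\epsilon$. The count in (6) is thus at most $d-L_n\le Kr\le\eta$. If $n\in\mathcal T$, then

$$y_m>(\phi_{\min}\delta_{\min}-b_{\max})^2-\epsilon\ge b_{\max}^2+\epsilon,$$

so the count is at least $L_n\ge d-Kr+r>\eta$. □

## APPENDIX C
## PROOF OF THEOREM 4.2

Fix $n\in\mathcal T$ and drop it from $L_n,p_n,q_n,w_n,\Delta_n$. Define a real-linear map $A:\mathbb C\to\mathbb R^L$ by $Ah=2\operatorname{Re}(h^*\mathbf a_0)=h^*\mathbf a_0+h\mathbf a_0^*$. Squaring its entries and summing gives

$$\|Ah\|_2^2=2p|h|^2+2\operatorname{Re}\big(q(h^*)^2\big)\ \ge\ 2\Delta|h|^2.\tag{17}$$

Equality holds for a unit $h$ chosen so that $q(h^*)^2=-|q|$.

1) For $|h|=1$ and $u\in\mathbb R$, the squared distances from the points $-a_m$ to the line $\{z:\operatorname{Re}(h^*z)=-u\}$ sum to $\sum_m(\operatorname{Re}(h^*a_m)-u)^2$. The best $u$ is the mean of the numbers $\operatorname{Re}(h^*a_m)$, which leaves $\|Ah\|_2^2/4$. By (17), the minimum over $h$ is attained and equals $\Delta/2$. It is positive because the points are not collinear.

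2) Any $\mathbf f\in\mathbb C^L$ satisfies $\sum_{m<m'}|f_m-f_{m'}|^2=L\|\mathbf P\mathbf f\|_2^2$. The objective in (8) is therefore $L\|\mathbf P\tilde{\mathbf y}-Ax\|_2^2$, and $A$ is injective by (17). In the complex form used in [1], the system matrix has rows $(a_m-a_{m'},\,a_m^*-a_{m'}^*)$, and its Gram determinant is $L^2(p^2-|q|^2)>0$.

The minimizer makes the real vector $\mathbf P\tilde{\mathbf y}-A\hat s_n$ orthogonal to $\operatorname{Re}\mathbf a_0$ and $\operatorname{Im}\mathbf a_0$. Multiplying this vector by $\mathbf a_0^T$ gives $w=p\hat s_n+q\hat s_n^*$. Hence $pw-qw^*=(p^2-|q|^2)\hat s_n$, which is (10).

3) Centering (5) gives $\mathbf P\tilde{\mathbf y}=As_n+\mathbf P\tilde{\mathbf v}$. So $A(\hat s_n-s_n)$ is the orthogonal projection of $\mathbf P\tilde{\mathbf v}$ onto the range of $A$. Orthogonal projections do not increase norms, so (17) gives

$$2\Delta|\hat s_n-s_n|^2\le\|A(\hat s_n-s_n)\|_2^2\le\|\tilde{\mathbf v}\|_2^2<\frac{L\epsilon^2}{\phi_{\min}^4}.$$

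Dividing by $2\Delta$ and summing over the at most $K$ indices in $\mathcal T$ proves (11). □

## APPENDIX D
## PROOF OF THEOREM 5.1

We use Hoeffding's inequality [10]: the average of $L$ independent, mean-zero random variables in $[-1,1]$ has modulus at least $\tau>0$ with probability at most $2e^{-L\tau^2/2}$.

For fixed $n$, the points $a_m/\rho$ are independent and uniform on the unit circle. They are almost surely distinct, so Assumption 2 holds almost surely. Let $\pi_L$ be the probability that (14) fails for $L$ such points.

The real and imaginary parts of $\mu_1$ and $\mu_2$ are averages of the kind just described. If all four have modulus below $1/5$, then $2|\mu_1|^2+|\mu_2|<4/25+\sqrt2/5<1/2$. Thus

$$\pi_L\le8e^{-L/50}.\tag{18}$$

A union bound over $n\in\mathcal T$ proves the first assertion.

For each $L\ge3$, both moments vanish at the $L$th roots of unity. So (14) holds on a nonempty open set of phases, and $\pi_L<1$. Together with (18), this gives $\sup_{L\ge3}\pi_L^{1/L}<1$. Choose $c>0$ with $\pi_L<e^{-2cL}$ for all $L\ge3$. If $L_{\min}\ge c^{-1}\log K$, the union bound is less than $Ke^{-2cL_{\min}}\le e^{-cL_{\min}}$. □

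*Remark:* The proof in [1] passes through the estimate $\max_{n\in\mathcal T}B_n\le(1+\delta(t))/\rho$. We did not need it, but it also follows from (13). For $0<t<t_0$, replace $1/5$ by $\tau=t/\rho^2<1/4$. Outside an event of probability at most $8Ke^{-L_{\min}\tau^2/2}$, we have $2|\mu_1|^2+|\mu_2|\le4\tau$ for all $n\in\mathcal T$. Then (12), (13) and $p_n\le L_n\rho^2$ give $\rho B_n\le1/(1-4\tau)\le1+\delta(t)$.
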